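# Exact Inference with a Fixed Family of Bounded Hybrid Potentials Is #P-Hard Unless the Family Is Conditional Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Gaussian models, including conditional Gaussian probabilistic decision graphs, use a discrete structure to select a context and a Gaussian within each context. We show that this architecture is forced if exact inference is to be efficient on every network structure. Fix a finite family of bounded non-negative measurable potentials on a standard probability space. The potentials may have any arity, be asymmetric and contain zeros. We prove that computing the probability of the evidence to a given number of bits is #P-hard unless every network over the family is conditional Gaussian in certain canonical coordinates. For piecewise Lipschitz potentials on a Euclidean state space with finitely many contexts, we obtain a complete dichotomy. If the potentials have a Gaussian normal form and the contexts satisfy a balance condition, inference takes polynomial time, given the real parameters as polynomial advice. Otherwise it is #P-hard.

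*Keywords:* Hybrid graphical models, Conditional Gaussian distribution, Probabilistic decision graphs, Exact inference, Complexity dichotomy

## 1. Introduction

The conditional Gaussian (CG) model [1, 2] is the classical basis for exact inference with discrete and continuous variables. Nielsen, Gámez and Salmerón [3] combined it with Jaeger's probabilistic decision graphs (PDGs) [4]. In their CG-PDGs a discrete structure, which may encode a global constraint such as parity, selects a context, and each context carries a Gaussian. No discrete variable may lie below a continuous one. They propose to lift this restriction by using mixtures of truncated exponentials (MTEs) [5].

This raises the question of whether any other kind of hybrid potential can do what Gaussians do, namely support efficient exact inference whatever the graph. Lerner and Parr [6] showed that CG inference is NP-hard on polytrees when the parameters are part of the input. The role of the graph was studied in [7], and discrete children of continuous parents were treated by numerical integration in [8]. These results do not classify the potentials.

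For finite state spaces the classification is known. It was obtained for one symmetric pairwise potential by Dyer and Greenhill [9] and Bulatov and Grohe [10], for arbitrary constraints by Bulatov [11] and Dyer and Richerby [12], and for arbitrary non-negative algebraic weights by Cai, Chen and Lu [13]. The hardness proofs interpolate over finitely many values and eigenvalues. Their conclusion, that tractability requires blocks of rank one, fails for continuous variables, since a Gaussian kernel has infinite rank.

In this paper we extend the classification to hybrid state spaces. Throughout, the family of potentials is fixed, finite and bounded, the network is arbitrary, and "exact" means to $p$ bits, with $p$ given in unary.

Theorem 1 assumes no regularity beyond measurability. The zeros of the potentials determine canonical discrete *contexts*, and the potentials determine real *features* within each context. Together these carry all the dependence in a network. The theorem says that inference is #P-hard unless the features are always jointly Gaussian given the contexts.

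Theorem 2 treats piecewise Lipschitz potentials with finitely many contexts. It characterises the tractable families by a Gaussian normal form together with a balance condition on the contexts. The algorithm receives the digits of the real parameters as advice. The hardness reductions use no advice.

We borrow the use of long paths from [9, 10] and a roots-of-unity formula for cumulants from Good [14]. The notion of balance and the summation over contexts are adapted from [12, 13].

## 2. Hybrid networks

Let $(\Omega,\mu)$ be a standard probability space, for instance $\{0,1\}\times\mathbb R$ with some prior. Several kinds of variable are accommodated by taking a product space and letting each potential read only some coordinates.

**Definition 1 (Network).** A *family* $\Gamma$ is a finite set of measurable potentials $\psi:\Omega^r\to[0,1]$, where $r$ depends on $\psi$. A *network* $N$ consists of a finite set $V$ of variables and a list of factors. Each factor is a potential of $\Gamma$ applied to distinct variables. We write $\Psi_N$ for the product of the factors, and
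$$Z(N)=\int\Psi_N\,d\mu^V .$$
The problem $Z_\Gamma$ is to compute $Z(N)$ within $2^{-p}$, given $N$ and $p$ in unary.

Consider the Bayesian network with independent roots of law $\mu$ and one binary child per factor, equal to 1 with probability $\psi$. Then $Z(N)$ is the probability of the evidence that all children equal 1. By the chain rule, hardness of $Z_\Gamma$ passes to posterior probabilities.

A *gadget* is a function obtained from some $\Psi_N$ by integrating out all variables except some marked terminals. Hardness refers to polynomial-time Turing reductions. Constants may depend on $\Gamma$ and on other data fixed in advance, and a reduction may contain finitely many integers that depend on them. Gaussian distributions may be degenerate unless stated otherwise.

## 3. Contexts and features

A *slot* $s=(\psi,i)$ is an argument position of a potential. Let $\varphi_s(x)\in L^2(\mu^{r-1})$ be $\psi$ with its $i$-th argument set to $x$, and put
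$$K_s(x,y)=\langle\varphi_s(x),\varphi_s(y)\rangle .$$
This is a gadget. Its terminals share no factor, so $K_s(x,x)$ is a gadget too. We drop $s$ when it is fixed.

After removing a null set, each $\varphi(x)$ lies in the support of the law of $\varphi$. The operator $K$ is positive semidefinite and of trace class. Its eigenfunctions with positive eigenvalue are continuous linear functionals of $\varphi(x)$, and hence bounded. Let $E_\lambda$ be the kernel of the projection onto the eigenspace of $\lambda>0$. The singular value decomposition of $\varphi$ gives, for the operator powers $K^L$ and all $x,y$,
$$K^L(x,y)=\sum_\lambda\lambda^LE_\lambda(x,y),\qquad \Big|\sum_{\lambda\le\tau}\lambda^LE_\lambda(x,y)\Big|\le\tau^{L-1}. \tag{1}$$

**Definition 2 (Context).** The *contexts* of a slot are the connected components of the graph on $\{x:\varphi(x)\ne0\}$ in which $x$ and $y$ are adjacent when $K(x,y)>0$.

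Each slot of a strictly positive potential has just one context. In general, the context of $x$ contains all $y$ with $\varphi(y)$ close to $\varphi(x)$. Thus contexts are measurable, have positive measure, and are countable in number.

The operator $K$ is irreducible on a context $C$. Otherwise the laws of $\varphi$ on two parts of $C$ would have orthogonal supports covering $\varphi(C)$, and no path could join them. By the Perron–Frobenius theorem [15], $K$ has on $C$ a simple largest eigenvalue $\lambda_C$ with a positive unit eigenfunction $h_C$. We extend $h_C$ by zero. Only finitely many contexts share a given value $\lambda_C$.

The *ratios* of $C$ are the numbers $\sigma\in(0,1)$ such that $\sigma\lambda_C$ is an eigenvalue on $C$. Only finitely many products of ratios exceed any positive threshold. On $C\times C$ put
$$A_\sigma(x,y)=\frac{E_{\sigma\lambda_C}(x,y)}{h_C(x)h_C(y)},\qquad R_{C,\rho}=\sum_{q\ge1}\frac{(-1)^{q+1}}q\sum_{\sigma_1\cdots\sigma_q=\rho}A_{\sigma_1}\cdots A_{\sigma_q}. \tag{2}$$
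The products are pointwise and the sum is finite. In other words, $R_{C,\rho}$ is the coefficient of $\rho^L$ in the formal logarithm of $1+\sum_\sigma\sigma^LA_\sigma$.

The kernel $R_{C,\rho}$ is symmetric and of finite rank. Choose a basis, containing the constant 1, of the span of its sections and 1. Diagonalising the non-constant part gives
$$R_{C,\rho}(x,y)=f_{C,\rho}(x)^{\mathsf T}B_{C,\rho}f_{C,\rho}(y)+u(x)+u(y), \tag{3}$$
where $B_{C,\rho}$ is invertible and the coordinates of $f_{C,\rho}$ are affinely independent. There may be no coordinates. All these functions are continuous in $\varphi(x)$, so linear relations that hold almost everywhere on $C$ hold everywhere on $C$.

**Definition 3 (Features).** The *features* $f_C$ of $C$ are the coordinates of all the vectors $f_{C,\rho}$.

**Example 1.** Let $\mu=\mathcal N(0,1)$ and $\psi(x,y)=e^{-(x-y)^2}$. The eigenfunctions divided by $h_C$ are Hermite polynomials of every degree. However, $\log K^L$ is quadratic, so every feature is affine in $x$. This is the reason for taking a logarithm in Eq. (2).

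**Lemma 1.** Let $C_i$ be a context of $(\psi,i)$ for each $i$. There is a measurable function $\tilde\psi$ such that, almost everywhere on $C_1\times\dots\times C_r$,
$$\psi(x_1,\dots,x_r)=\tilde\psi\big(f_{C_1}(x_1),\dots,f_{C_r}(x_r)\big)\prod_ih_{C_i}(x_i).$$

**Proof:** We show that $e/h_C$ is a polynomial in the features for each eigenfunction $e$ on $C$, by induction over decreasing ratios $\rho$. Write $A_\rho(x,y)=a(x)^{\mathsf T}a(y)$, where $a$ lists the functions $e/h_C$ for an orthonormal basis of the eigenspace.

By Eqs. (2) and (3) and induction, $x\mapsto a(x)^{\mathsf T}(a(y)-a(y'))$ is a polynomial in the features for all $y,y'$. The coordinates of $a$ are affinely independent, because the eigenspace is orthogonal to $h_C$. So the vectors $a(y)-a(y')$ span the whole space, which proves the claim.

By the singular value decomposition, $\varphi(x)/h_C(x)$ is therefore a measurable function of $f_C(x)$. Hence $\psi/\prod_ih_{C_i}$ is unchanged by conditional expectation onto the features in any one coordinate. Apply this to each coordinate in turn. ■

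A variable *occupies* the slots at which it occurs in a network. By Lemma 1, the variables are independent given their contexts and features for the slots they occupy.

**Definition 4 (CG family).** The family $\Gamma$ is *conditional Gaussian* if the following holds. Take any network $N$, variables $v_1,\dots,v_b$ (repetitions allowed), and contexts $C_1,\dots,C_b$ of any slots, occupied or not. If the event $\{x_{v_g}\in C_g\text{ for all }g\}$ has positive mass under $\Psi_N\mu^V$, then the features $f_{C_g}(x_{v_g})$ are jointly Gaussian given that event.

## 4. Operations over networks

In this section we assume an oracle for $Z_\Gamma$ and show how to compute moments of the kernels $R_{C,\rho}$. Call a function *constructible* if, in time polynomial in $p$, one can write down a linear combination of gadgets that is uniformly within $2^{-p}$ of it. Sums, products and partial integrals of constructible functions are constructible. A constructible constant can be computed with the oracle.

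**Lemma 2.** For each slot, every eigenvalue $\lambda>0$ can be computed to $p$ bits in polynomial time. Moreover, $\Pi_\lambda=\sum_{C:\lambda_C=\lambda}h_C^2$ is constructible.

**Proof:** The oracle gives $\operatorname{tr}K^L$. Subtract the contributions of the larger eigenvalues, known by induction, divide by the multiplicity of $\lambda$, and take the $L$-th root. The error is exponentially small in $L$. By Eq. (1), the kernels
$$\lambda^{-L}K^L\prod_{\lambda'>\lambda}\frac{K-\lambda'}{\lambda-\lambda'}$$
converge to $E_\lambda$ uniformly and exponentially fast. So $E_\lambda$ and its diagonal are constructible.

The function $q(x)=\sum_{\lambda'>\lambda}E_{\lambda'}(x,x)$ is positive exactly on the contexts with $\lambda_C>\lambda$. Within the range of $E_\lambda$, the null space of the positive semidefinite operator $W=E_\lambda qE_\lambda$ is therefore spanned by the $h_C$ with $\lambda_C=\lambda$.

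The projection onto this space is $\prod_i(1-W/\alpha_i)E_\lambda$, where the $\alpha_i$ are the non-zero eigenvalues of $W$. Newton's identities give the coefficients of this polynomial from the traces of powers of $W$. The diagonal of the projection is $\Pi_\lambda$. ■

Now fix contexts $C_1^*,\dots,C_b^*$ of slots $s_1,\dots,s_b$. Put $\lambda_g=\lambda_{C_g^*}$, and let $\mathcal C_g$ be the set of contexts $C$ of $s_g$ with $\lambda_C=\lambda_g$. The symbol $\mathbf C$ ranges over the finite set $\prod_g\mathcal C_g$.

Fix also an integer $J$ and a finite set $I$ of *channels* $(g,\rho)$, where $\rho$ is a product of ratios of $C_g^*$. Choose $d\ge1$ so that, for each channel, every product of $d+1$ ratios of a context in $\mathcal C_g$ is below $\rho$. Then $h_C^d f_{C,\rho}$ is bounded for $C\in\mathcal C_g$.

Let $N$ be a network with sets of variables $V_1,\dots,V_b$, not necessarily disjoint. A *link* consists of a $J$-th root of unity $\omega$, a channel $(g,\rho)$ and two distinct variables $v,v'\in V_g$. A list of links defines
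$$S_{\mathbf C}=\sum_{\text{links}}\omega\,R_{C_g,\rho}(x_v,x_{v'}).$$

**Lemma 3.** Suppose each variable lies in at most $\Delta$ links, $k$ is even, and $D>dk\Delta$ is odd. Then
$$\sum_{\mathbf C}\Big(\prod_g\int h_{C_g}^{2+|V_g|}d\mu\Big)\int S_{\mathbf C}^k\,\Psi_N\prod_g\prod_{v\in V_g}h_{C_g}(x_v)^D\,d\mu^V \tag{4}$$
can be computed within $2^{-p}$ in time polynomial in $|N|,k,D,p$.

**Proof:** Write $\bar K_g=K_{s_g}/\lambda_g$. For each $g$, add a variable with weight $\Pi_{\lambda_g}$ and join it to every $v\in V_g$ by a path $\bar K_g^{L'}$. The integrand now vanishes unless all of $V_g$ lies in one context $C_g\in\mathcal C_g$. There $\bar K_g^{L'}$ converges to $h_{C_g}\otimes h_{C_g}$ uniformly and exponentially fast. This produces the prefactor in Eq. (4), and one power of $h_{C_g}$ at each $v\in V_g$.

Group the links by root of unity and channel. There are $O(1)$ groups. Take a group $E$ with channel $(g,\rho)$, and put $h=h_{C_g}$ and
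$$P_L=\prod_{E}\bar K_g^L(x_v,x_{v'}),\qquad H_E=\prod_Eh(x_v)h(x_{v'}),$$
$$\Phi_L=\sum_{q=1}^d\frac{(-1)^{q+1}}qH_E^{d-q}(P_L-H_E)^q .$$
Let $\mathcal S$ be the set of products of ratios of contexts in $\mathcal C_g$. Choose $0<\rho'<\rho$ with $\mathcal S\cap[\rho',\rho)=\emptyset$. By Eq. (1),
$$\bar K_g^L=(h\otimes h)\Big(1+\sum_{\sigma\ge\rho}\sigma^LA_\sigma\Big)+O(\rho'^L),$$
and each $(h\otimes h)A_\sigma$ is bounded.

Substitute this into $\Phi_L$ and expand. The formal logarithm of a product is the sum of the formal logarithms, and the omitted terms with $q>d$ involve only bases below $\rho$. Hence, uniformly,
$$\Phi_L=H_E^d\sum_{\sigma\in\mathcal S,\ \sigma\ge\rho}\sigma^L\sum_ER_{C_g,\sigma}(x_v,x_{v'})+O\big(2^{O(|E|)}\rho'^L\big).$$
Let $\sum_i\beta_i\sigma^i$ be the interpolating polynomial that equals 1 at $\rho$ and 0 at the finitely many larger elements of $\mathcal S$. Then $\rho^{-L}\sum_i\beta_i\Phi_{L+i}$ approximates $H_E^d\sum_ER_{C_g,\rho}$ with error $2^{O(|E|)}(\rho'/\rho)^L$.

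Replace each $H_E$ by the corresponding $P_{L'}$, with $L'$ much larger than $L$. We obtain an approximation of $S_{\mathbf C}\prod_EH_E^d$ by a combination of $O(1)$ gadgets. By the multinomial theorem, its $k$-th power is a combination of $k^{O(1)}$ gadgets. The exponent of $h_{C_g}$ at each $v\in V_g$ is now odd and at most $D$. Raise it to $D$ with closed paths, since $\bar K_g^{L'}(x_v,x_v)\to h_{C_g}(x_v)^2$.

At each stage all functions and coefficients are bounded by $2^{\mathrm{poly}}$. We may therefore choose $L$, then $L'$, and finally the precision of the coefficients and of the $b$ functions $\Pi_{\lambda_g}$, all polynomially bounded. ■

## 5. Families that are not conditional Gaussian

Suppose $\Gamma$ is not conditional Gaussian. Fix a network $N_0$, variables $v_g$ and contexts $C_g^*$ that violate Definition 4. Some finite linear combination $\xi$ of the features is then non-Gaussian. Let $I$ be a finite set of channels containing those features, and choose $d$ as in Section 4.

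Let $\nu$ be the measure with density $\Psi_{N_0}$, restricted to the event $\{x_{v_g}\in C_g^*\text{ for all }g\}$. Let $H$ be $\prod_gh_{C_g^*}(x_{v_g})$, rescaled to take values in $(0,1]$. Lemma 3 gives access to $H^D\nu$ only for large $D$, so we first show that non-Gaussianity survives this weighting.

**Lemma 4.** There is $j\ge3$ with the following property. For every large $D_0$ there is an odd $D\in[D_0,D_0^2]$ such that the $j$-th cumulant of $\xi$ under the normalised measure $H^D\nu$ has modulus at least $2^{-\mathrm{poly}(D_0)}$.

**Proof:** Put $m_i(w)=\int\xi^iH^wd\nu$. As $H^d\xi$ is bounded, $m_i$ is bounded and continuous on $\operatorname{Re}w\ge di$, and holomorphic inside. The $j$-th cumulant equals $F_j/m_0^j$, where $F_j$ is a polynomial in $m_0,\dots,m_j$.

Suppose that $F_j\equiv0$ for all $j\ge3$. The Gaussian moment formula then gives, for large $\operatorname{Re}w$,
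$$m_j\,m_0^{j-1}=\sum_l\binom j{2l}(2l-1)!!\,m_1^{j-2l}(m_0m_2-m_1^2)^l. \tag{5}$$
The right side divided by $m_0^{j-1}$ is holomorphic near the real ray $(2d,\infty)$. For even $j$, the function $m_j$ is the Laplace transform of a positive measure. By Landau's theorem [16], such a transform is singular at its abscissa of convergence. That abscissa is thus at most $2d$. So Eq. (5) holds for all $j$ and all real $w>2d$, and $\xi$ is Gaussian under $H^w\nu$ for these $w$.

Put $\chi_w(\tau)=\int e^{\mathrm i\tau\xi}H^wd\nu$. For real $w>2d$ we have
$$\chi_w(\tau+\tau')\chi_w(\tau-\tau')\chi_w(0)^2=\chi_w(\tau)^2\chi_w(\tau')\chi_w(-\tau').$$
Both sides are holomorphic for $\operatorname{Re}w>0$ and continuous at $w=0$, so the identity holds at $w=0$. It says that the sum and difference of two independent copies of $\xi$ are independent. By the Kac–Bernstein theorem [17], $\xi$ is Gaussian under $\nu$, a contradiction.

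Hence some $F(w)=F_j(w+dj)$ is non-zero at a real point $w_0>0$. Let $w_l+dj$ run over the odd integers in $[D_0,D_0^2]$, and put
$$\beta(w)=\prod_l\frac{w_l-w}{w_l+w}.$$
On the imaginary axis $|\beta|=1$. Integrating $F(w)/\big((w+1)(w-w_0)\beta(w)\big)$ around the right half-plane gives
$$\frac{F(w_0)}{(w_0+1)\beta(w_0)}+\sum_l\frac{F(w_l)}{(w_l+1)(w_l-w_0)\beta'(w_l)}=O(1).$$
As $D_0$ grows, $\sum_l1/w_l\to\infty$, and so $\beta(w_0)\to0$. The sum over $l$ therefore eventually has modulus at least 1. Since $|\beta'(w_l)|\ge(2D_0^2)^{-D_0^2}$, some $|F(w_l)|$ is at least $2^{-\mathrm{poly}(D_0)}$. Finally, $m_0\le1$. ■

Fix this $j$. For a symmetric $j$-linear form $T$, extended to complex vectors, write $T[z]=T(z,\dots,z)$. Put $\|T\|=(\mathrm E\,T[u]^2)^{1/2}$, with $u$ uniform on the unit sphere. This is a norm.

For even $m$ put $A=2^{j+1}m$. Call a linear form in vectors $z_1,\dots,z_A$ *admissible* if it is a sum of at most $4j$ terms $\omega z_i$ with $\omega^{4j}=1$. The empty sum is allowed.

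**Proposition 1.** For each large even $m$ there is $D_0=O(m^3)$ with the following property. For odd $D\ge D_0$ there are numbers $\theta_{\mathbf C}\ge0$ and real symmetric $j$-linear forms $T_{\mathbf C}$ of bounded dimension, depending only on $m$ and $D$, such that:

1. For admissible $\ell_1,\dots,\ell_A$ and independent standard Gaussian vectors $z_i$, the number
$$\sum_{\mathbf C}\theta_{\mathbf C}\,\mathrm E\Big[\Big(\sum_{a=1}^AT_{\mathbf C}[\ell_a(z)]\Big)^m\Big] \tag{6}$$
can be computed with the oracle within $2^{-p}$, in time polynomial in $m,D,p$.
2. For some odd $D\in[D_0,D_0^2]$, both $\theta_{\mathbf C^*}$ and $\|T_{\mathbf C^*}\|$ are at least $2^{-\mathrm{poly}(m)}$.

**Proof:** Put $k=jm$ and $n_0=m+k/2$. Form a network from disjoint copies of $N_0$, indexed by $a\le A$ and $q\le jn_0$, and isolated variables $y_{i,\iota,q}$, indexed by $i\le A$, $\iota\in I$ and $q\le2n_0$. Let $V_g$ consist of the copies of $v_g$ and the isolated variables whose channel has first entry $g$.

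For each $\mathbf C$, let $\theta_{\mathbf C}$ be its term in Eq. (4) with $S_{\mathbf C}^k$ omitted. Discard the tuples with $\theta_{\mathbf C}=0$. After normalisation, the copies of $N_0$ are independent and identically distributed. So are the isolated variables of each channel, and these groups are mutually independent.

For $\iota=(g,\rho)$ write $f_\iota=f_{C_g,\rho}$. Let $X^{a,q}=(f_\iota(x_{v_g}))_{\iota\in I}$, evaluated in copy $(a,q)$, and let $\kappa_r$ be its cumulant tensor of order $r$. Let $B$ be block diagonal with blocks $B_{C_g,\rho}$. Let $\Sigma$ be block diagonal with the covariance matrices of the $f_\iota(y_{i,\iota,q})$ as blocks. For $0\le n\le n_0$ set
$$Y_a=\sum_{q=1}^{jn}e^{2\pi\mathrm iq/j}X^{a,q},\qquad U_i=\Big(\sum_{q=1}^{2n}(-1)^qf_\iota(y_{i,\iota,q})\Big)_{\iota\in I},$$
$$S_n=\sum_aY_a^{\mathsf T}B\,\ell_a(U).$$
The coefficients in both $Y_a$ and $U_i$ sum to zero, so the unary terms of Eq. (3) cancel. Thus $S_n$ is a sum of links, with $J=4j$ and $\Delta=O(m^2)$. Take for $D_0$ a sufficiently large fixed multiple of $m^3$. Then Lemma 3 computes $\sum_{\mathbf C}\theta_{\mathbf C}\mathrm E\,S_n^k$.

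The cumulant of order $r$ of $Y_a$ is $nj\kappa_r$ if $j$ divides $r$, and zero otherwise. The cumulants of $U_i$ vanish in odd orders and are proportional to $n$ in even orders, with covariance $2n\Sigma$. By the moment–cumulant formula, $\mathrm E\,S_n^k$ is a polynomial in $n$ of degree at most $k/j+k/2=n_0$.

The coefficient of $n^{n_0}$ comes from partitions of the $Y$'s into blocks of size $j$ and of the $U$'s into pairs. By Wick's formula it equals
$$\frac{k!}{m!\,(j!)^m}\,\mathrm E\Big[\Big(\sum_aT_{\mathbf C}[\ell_a(z)]\Big)^m\Big],\qquad T_{\mathbf C}[z]=j\,\kappa_j\big[B(2\Sigma)^{1/2}z\big].$$
The $n_0$-th finite difference in $n$ extracts this coefficient, which proves item 1.

For item 2, take $D$ from Lemma 4 and $\mathbf C=\mathbf C^*$, so that $\|\kappa_j\|\ge2^{-\mathrm{poly}(m)}$. For a small fixed $\delta>0$, the coordinates of $f_\iota$ remain affinely independent modulo null sets on $\{h_{C_g^*}\ge\delta\}$. Hence the eigenvalues of $\Sigma$ are at least $2^{-O(D)}$. The matrix $B$ is fixed and invertible. Finally, $\theta_{\mathbf C^*}$ is a product of polynomially many integrals, each at least $2^{-\mathrm{poly}(m)}$. ■

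Expanding Eq. (6) gives contractions of copies of $T_{\mathbf C}$ along graphs. These may vanish, or cancel between different $\mathbf C$. The next proof uses the oracle to find a graph that has both a non-zero value and a large complete minor.

**Theorem 1.** Let $\Gamma$ be a finite family of measurable $[0,1]$-valued potentials on a standard probability space. If $\Gamma$ is not conditional Gaussian, then $Z_\Gamma$ is #P-hard.

**Proof:** We count the independent sets of a graph $\mathcal G$ on $t$ vertices, which is #P-hard [18]. We may assume $t$ is large. The even number $m=\mathrm{poly}(t)$ is chosen below.

*Values of pairings.* Take $m$ nodes with $j$ legs each. For a complete pairing $\pi$ of the legs, let $c_\pi(T)$ be the contraction of $m$ copies of $T$ along $\pi$. The dimensions are bounded, so $|c_\pi(T_{\mathbf C})|\le(c_1\|T_{\mathbf C}\|)^m$ for a fixed integer $c_1\ge1$. For a partial pairing $M$, define
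$$\operatorname{val}(M)=\sum_{\mathbf C}\theta_{\mathbf C}\operatorname*{average}_{\pi\supseteq M}c_\pi(T_{\mathbf C}).$$

Let $M_0$ use two legs of each node to form a cycle through all the nodes. For a standard Gaussian vector $z$, Wick's formula gives
$$\sum_{\pi\supseteq M_0}c_\pi(T)=\mathrm E\operatorname{tr}\big(T(\cdot,\cdot,z,\dots,z)^m\big)\ge\mathrm E|z|^{(j-2)m}\;\mathrm E\,T[u]^m .$$
The inequality holds because the matrix is symmetric, $m$ is even, and $u=z/|z|$ is independent of $|z|$. The first factor on the right is at least $((j-2)m-1)!!$, the number of completions of $M_0$. The second is at least $\|T\|^m$. Thus, for all $M$,
$$\operatorname{val}(M_0)\ge\sum_{\mathbf C}\theta_{\mathbf C}\|T_{\mathbf C}\|^m,\qquad|\operatorname{val}(M)|\le c_1^m\operatorname{val}(M_0). \tag{7}$$

*Counting on a pairing.* Let $M\supseteq M_0$, and orient its edges. Give each node a domain $\{0\}$ or $\{0,1\}$, and each edge $e$ a relation $\mathcal R_e\subseteq\{0,1\}^2$. Let $\mathrm{sol}$ be the number of assignments satisfying all the relations. We claim that $\mathrm{sol}\cdot\operatorname{val}(M)$ can be computed with the oracle.

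For each edge $e$ and bit $y$, form $\zeta_{e,y}=z+\mathrm iz'$ from two fresh standard Gaussian vectors. Let $z_0$ be one more such vector. For a node and a bit $y$ in its domain, evaluate $T$ with the following arguments:

- $\zeta_{e,y}$ on a leg that is the tail of $e$;
- $\sum_{y':(y',y)\in\mathcal R_e}\bar\zeta_{e,y'}$ on a leg that is the head of $e$;
- $z_0$ on an unpaired leg.

Let $Q$ be the sum of these at most $2m$ terms. The vectors $\zeta_{e,y}$ are invariant in law under phase rotations. So a term of $Q^m$ has zero mean unless it uses the two ends of each edge equally often. As $M$ is connected, each node must be used exactly once. Therefore
$$\mathrm E\,Q^m=m!\,2^{|M|}\,\mathrm{sol}\sum_{\pi\supseteq M}c_\pi(T).$$
Now apply the polarisation identity
$$2^jj!\,T(a_1,\dots,a_j)=\sum_{\varepsilon\in\{\pm1\}^j}\varepsilon_1\cdots\varepsilon_j\,T\Big[\sum_l\varepsilon_la_l\Big],$$
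and absorb each sign into the argument as a root of unity. This writes $2^jj!\,Q$ as a sum of at most $A$ terms $T[\ell_a(z)]$, with admissible forms in at most $2jm+1\le A$ vectors. Proposition 1 proves the claim. With trivial constraints it also computes $\operatorname{val}(M)$.

By trying all odd $D\in[D_0,D_0^2]$, we find and fix one with $\operatorname{val}(M_0)\ge2^{-\mathrm{poly}(m)}$.

*Finding a good pairing.* Put $\Lambda=(4c_1)^8$, $n=(432\Lambda)^2t^3+1$ and $m=16n^2$. Divide the cycle into $n$ equal arcs. Starting from $M=M_0$, we repeatedly compute $\operatorname{val}(M+e)$ for all pairs $e$ of unpaired legs, and add one pair. These values have mean $\operatorname{val}(M)$.

With sufficient precision we either find $e$ with $|\operatorname{val}(M+e)|\ge\Lambda|\operatorname{val}(M)|$, or certify that all these values have modulus at most $2\Lambda|\operatorname{val}(M)|$. In the first case we add $e$, and call this a *forced* step.

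In the second case, at least a fraction $1/(4\Lambda)$ of the pairs satisfy $|\operatorname{val}(M+e)|\ge|\operatorname{val}(M)|/2$. We then make a *free* step: we add a pair that is certified to have $|\operatorname{val}(M+e)|\ge|\operatorname{val}(M)|/4$, and that joins two distinct arcs not yet joined by a free step. We stop once at least $n^2/(72\Lambda)$ free steps have been made.

We check that a free step is always available. There are at most $m/16$ free steps, so Eq. (7) allows at most $m/8$ forced steps. At least half of the legs unpaired in $M_0$ therefore remain unpaired, and each arc holds at most a fraction $2/n$ of those remaining. A random pair lies within one arc with probability at most $2/n$. It joins two given arcs with probability at most $9/n^2$. The fraction of unusable pairs is thus less than
$$\frac2n+\frac9{n^2}\cdot\frac{n^2}{72\Lambda}\le\frac1{4\Lambda}.$$
Throughout, $|\operatorname{val}(M)|\ge4^{-m}\operatorname{val}(M_0)$, so polynomial precision suffices.

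*Embedding the instance.* Contracting the arcs gives a simple graph with $n$ vertices and at least $n^2/(72\Lambda)$ edges. In a graph with $n'$ vertices, the polynomial-time algorithm of Alon, Seymour and Thomas [19] finds either a complete minor on $t$ vertices, or a separator of size at most $t^{3/2}\sqrt{n'}$ whose two sides have at most $2n'/3$ vertices each.

Apply it recursively to the sides. If it never found a minor, the number of edges would be at most
$$t^{3/2}n^{3/2}\sum_{l\ge0}(2/3)^{l/2}<6t^{3/2}n^{3/2}<\frac{n^2}{72\Lambda}.$$
So we obtain $t$ disjoint, connected, pairwise adjacent sets of nodes of $M$. Assign one set to each vertex of $\mathcal G$.

Give the nodes in these sets the domain $\{0,1\}$, and all other nodes the domain $\{0\}$. Impose equality on edges within a set. Forbid $(1,1)$ on edges between the sets of adjacent vertices of $\mathcal G$. Leave all other edges unconstrained. Then $\mathrm{sol}$ is the number of independent sets of $\mathcal G$. We compute $\mathrm{sol}\cdot\operatorname{val}(M)$, divide by $\operatorname{val}(M)$, and round. ■

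## 6. A dichotomy for hybrid families

Being conditional Gaussian does not suffice for tractability, because one must still sum over the contexts. We now identify the remaining condition.

**Definition 5 (Tame family).** The family $\Gamma$ is *tame* if it has finitely many contexts, $\Omega\subseteq\mathbb R^{d_0}$, and $\Omega$ is covered by countably many sets on each of which every potential is Lipschitz in any one argument, uniformly in the others.

For a set $S$ of slots, a *cell of type $S$* is an intersection, of positive measure, of one context from each slot in $S$. Cells are tagged with their type. The type of a variable in a network is the set of slots it occupies. For an assignment $\mathbf c$ of cells of the appropriate types to the variables, let $F_N(\mathbf c)$ be the integral of $\Psi_N$ over their product. Then $Z(N)=\sum_{\mathbf c}F_N(\mathbf c)$.

**Definition 6 (Gaussian form).** A tame family has *Gaussian form* if each cell $C$ has a measurable map $t_C$ into a Euclidean space of dimension at most $d_0$, and a finite set of measurable *weights* $\eta:C\to(0,1]$, such that:

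1. For every finite product $\eta$ of weights of $C$, including the empty product and products with repetitions, $t_C$ is non-degenerate Gaussian under the normalised measure $\eta\,\mu|_C$.
2. Let $C_1,\dots,C_r$ be cells whose types contain $(\psi,1),\dots,(\psi,r)$ respectively. On their product, $\psi$ is either zero almost everywhere, or almost everywhere equal to
$$\exp\big(-Q(t_{C_1}(x_1),\dots,t_{C_r}(x_r))\big)\prod_i\eta_i(x_i),$$
where $\eta_i$ is a weight of $C_i$ and $Q$ is a polynomial of degree at most two.

**Definition 7 (Balance).** A non-negative matrix is *block-rank-one* if each connected block of its support has rank one. For disjoint non-empty sets $U,U'$ of variables of $N$, summing $F_N$ over the other variables gives a matrix indexed by $(\mathbf c_U,\mathbf c_{U'})$. The family is *balanced* if all these matrices are block-rank-one.

This is the condition of [13], applied to the masses of cells.

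**Proposition 2.** A tame conditional Gaussian family has Gaussian form.

**Proof:** Let $C$ be a cell. Apply Definition 4 to a single variable with no factors. The features of the contexts defining $C$ are then jointly Gaussian under $\mu|_C$.

Each feature is a polynomial in quotients $e/h$ of eigenfunctions, and each eigenfunction is Lipschitz on the sets of Definition 5. Any finite list of features is therefore Lipschitz on each of countably many sets covering $C$. The image of $C$ under $d_0+1$ features is thus Lebesgue-null, so these Gaussian features are affinely dependent.

Let $t_C$ be a maximal list of features that is affinely independent under $\mu|_C$. It is non-degenerate Gaussian, and every feature is almost everywhere affine in it.

Take a product of cells on which $\psi$ has positive integral. Let $\eta_i(x_i)$ be the integral of $\psi$ over the other cells. Under $\psi$, the vector $(t_{C_1},\dots,t_{C_r})$ is Gaussian with an absolutely continuous law. It has therefore a positive Gaussian density $\gamma$, with marginals $\gamma_i$.

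By Lemma 1, $\psi$ is a function of this vector times positive unary functions $h_i$. So $\eta_i/h_i$ is a function of $t_{C_i}$, and it is positive almost everywhere because $\gamma_i$ is. Comparing the joint density with the product of its marginals gives
$$\psi=\text{const}\cdot\frac{\gamma}{\prod_i\gamma_i}\prod_i\eta_i .$$
This is item 2, with the finitely many $\eta_i$ as weights.

A product of weights is obtained by attaching the corresponding factors to one central variable, with fresh variables in the other positions, and conditioning all variables to their cells. Definition 4 then gives item 1. Non-degeneracy again follows from absolute continuity. ■

**Proposition 3.** If a tame family has Gaussian form but is not balanced, then $Z_\Gamma$ is #P-hard.

**Proof:** Suppose $Z_\Gamma$ is not #P-hard, and take $N,U,U'$ as in Definition 7. Let $G(x,y)$ be the gadget obtained from $N$ with terminals $x=x_U$ and $y=x_{U'}$.

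Define a family $\Gamma'$ on $(\Omega^l,\mu^l)$, where $l=\max(|U|,|U'|)$. It contains $G$ as a pairwise potential, ignoring any unused coordinates. For each $\psi\in\Gamma$ and $i\le l$, it also contains $\psi$ applied to the $i$-th coordinates of its arguments. Every network over $\Gamma'$ expands into one over $\Gamma$. By Theorem 1, $\Gamma'$ is conditional Gaussian.

By the Gaussian form, $G$ is almost everywhere zero or almost everywhere positive on each product of cells. Up to null sets, the contexts of the two slots of $G$ are therefore the unions of the rows, and of the columns, of the connected blocks of the matrix in Definition 7.

Restrict the measure with density $G$ to one block. Let $\mathbf f$ be the features of $x$ and $y$ for the two slots of $G$. By Definition 4 for $\Gamma'$, $\mathbf f$ is Gaussian. It is also Gaussian given $(\mathbf c_U,\mathbf c_{U'})$, because these cells are specified by contexts of the other potentials of $\Gamma'$.

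Finite Gaussian mixtures on the line are identifiable [20]. This includes degenerate components, as one sees by adding independent Gaussian noise. Applying this to every finite linear combination of $\mathbf f$ shows that its conditional law does not depend on the cells. So $(\mathbf c_U,\mathbf c_{U'})$ is independent of $\mathbf f$.

By Lemma 1, $x$ and $y$ are independent given $\mathbf f$, and hence so are $\mathbf c_U$ and $\mathbf c_{U'}$. The two facts together make $\mathbf c_U$ and $\mathbf c_{U'}$ independent within the block. The block thus has rank one, and $\Gamma$ is balanced. ■

**Theorem 2.** Let $\Gamma$ be tame. If $\Gamma$ has Gaussian form and is balanced, then $Z_\Gamma$ is solvable in polynomial time with polynomial advice. Otherwise $Z_\Gamma$ is #P-hard.

The advice depends only on the input length and consists of digits of the parameters in Definition 6. It is unnecessary if those parameters are computable in time polynomial in the precision and the number of weights multiplied.

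**Proof:** Hardness follows from Theorem 1 and Propositions 2 and 3. The algorithm has three parts.

*One assignment of cells.* By Definition 6, $F_N(\mathbf c)>0$ exactly when each factor is positive on its cells. In that case
$$F_N(\mathbf c)=\int e^{-Q_{\mathbf c}(t)}dt ,$$
where $Q_{\mathbf c}$ is a sum of quadratics. Each factor contributes one, from a finite list. Each variable contributes one, given by item 1 for the product of its weights. There are polynomially many products of at most $|N|$ weights, and the advice lists their coefficients.

This Gaussian integral needs only polynomial precision. In each cell, choose a subset of positive measure on which $t_C$ is bounded and the weights are bounded below. On the product of these subsets $\Psi_N\ge2^{-O(|N|)}$, while $\Psi_N\le1$ everywhere. So the total mass and the covariance eigenvalues lie within $2^{\pm O(|N|)}$, and the mean has norm at most $2^{O(|N|)}$. Linear algebra therefore gives $F_N(\mathbf c)$ to any polynomial number of bits of relative precision.

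*Finding assignments.* For each potential and each choice of types containing its slots, the positive tuples of cells form a relation on the finite set of cells. The gadget $\prod_{s\in S}K_s(x,y)$ gives its terminals type $S$. It is positive almost everywhere when they lie in the same cell, and zero when they lie in different cells.

Consider a relation defined from these by conjunction, equality and existential quantification. Use this gadget to tie each occurrence of a variable to a fresh copy. The relation then becomes the support of a marginal of some $F_N$. The only exceptions are variables with conflicting types, which make the relation empty, and variables constrained only by equalities, which split off as a direct factor. By balance, every such relation is rectangular: for any division of its coordinates into two parts, its connected blocks are complete.

A finite constraint language with this property has a Mal'tsev polymorphism, and keeps it when constants are added [12, Lemmas 5 and 9]. Its satisfiability problem is then solvable in polynomial time [12, 21]. So we can extend a partial assignment to one with $F_N(\mathbf c)>0$, or determine that none exists.

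*Summation.* Number the variables $1,\dots,n$. Let $F_i(c_1,\dots,c_i)$ be the marginal of $F_N$ on the first $i$ of them, so that $F_0=Z(N)$. By balance, the ratio
$$r_i(c_i)=F_{i-1}(c_1,\dots,c_{i-1})/F_i(c_1,\dots,c_i)$$
depends only on $c_i$ whenever the denominator is positive. Hence every positive assignment satisfies
$$F_i(c_1,\dots,c_i)=F_N(\mathbf c)\prod_{l>i}r_l(c_l). \tag{8}$$

Compute the $r_i$ for $i=n,\dots,1$. To find $r_i(c)$, take a positive assignment with $c_i=c$. For each possible replacement of $c_i$, find a positive completion of the resulting prefix, if there is one, and evaluate $F_i$ by Eq. (8). These values give $r_i(c)$.

Finally, Eq. (8) with $i=0$ gives $Z(N)$, which is zero if no positive assignment exists. Only positive numbers are added, multiplied and divided, so relative errors grow by a factor of at most $2^{O(n)}$. ■

**Corollary 1.** Let $\Gamma$ be tame.

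1. Suppose $\Gamma$ consists of one symmetric pairwise potential. Then Gaussian form implies balance. In that case the posterior of the cells and Gaussian coordinates, in any network with $n$ variables and $Z(N)>0$, is represented by a CG-PDG with $O(n^2)$ parameters.
2. Suppose each potential is bounded away from zero wherever it is non-zero. Then $Z_\Gamma$ is #P-hard unless each potential is, almost everywhere on each product of contexts, a product of unary functions.

**Proof:** In item 1, two contexts that are both positive against a third would be adjacent under $K$. So each context has a unique partner, and one cell determines all the others in a connected network. The matrices of Definition 7 are then tensor products, over the components, of vectors and of matrices with at most one non-zero entry per row and column. These are block-rank-one. The CG-PDG has one discrete root per component and one Gaussian branch per value of the root, with dummy coordinates if the dimensions differ.

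In item 2, a term of $Q$ coupling two arguments would make the double differences of $\log\psi$ unbounded. ■

Item 2 applies to tame families of hard constraints. It also applies to MTE potentials on finitely many bounded boxes, when each piece is either zero or positive on the closure of its box.

**Example 2.** Let $x=(w,z)\in\{0,1\}\times\mathbb R$, with $w$ uniform and $z$ an independent standard Gaussian. Take $\beta_0,\beta_1>0$ and
$$\psi(x,x')=\mathbf 1[w=w']\,e^{-\beta_w(z-z')^2}.$$
This family is tractable by Corollary 1. Now add the parity potential $\mathbf 1[w_1\oplus w_2\oplus w_3=0]$. The family still has Gaussian form.

If $\beta_0=\beta_1$, the discrete and continuous parts separate, and the family remains tractable. If $\beta_0\ne\beta_1$, attach a pendant copy of $\psi$ to the third argument of a parity factor. The resulting $2\times2$ matrix on $(w_1,w_2)$ is proportional to $(1+4\beta_{w_1\oplus w_2})^{-1/2}$, which is positive and of rank two. So inference is #P-hard.

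**Example 3.** Let $\mu=\mathcal N(0,1)$ and $\psi(x,y)=1/(1+e^{y-x})$, which is a logistic discrete child of two continuous parents. Gaussian form with $d_0=1$ would make the double differences of $\log\psi$, and hence $\partial_x\partial_y\log\psi$, a kernel of rank at most one. This derivative is $q(x-y)$ with $q(u)=e^u/(1+e^u)^2$, and $q(0)^2\ne q(1)q(-1)$. So inference is #P-hard.

## 7. Concluding remarks

We have shown that a fixed finite family of bounded hybrid potentials either has #P-hard exact inference or is conditional Gaussian in its canonical contexts and features. For tame families, tractability is characterised by Gaussian form and balance. In this sense the division used in [3], with a discrete structure above and Gaussians below, is necessary for efficient exact inference on all network structures, unless #P-hard problems are themselves tractable.

The results concern high precision and unrestricted graphs. They do not exclude efficient Monte Carlo approximation, or efficient inference at bounded treewidth. Two questions remain open. For families that are not tame we have only the necessary condition of Theorem 1. We also do not know whether balance is decidable from a finite description of a Gaussian form, as it is for finite state spaces [12, 13].
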